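# A Short Proof of the Linear Expansions of Local Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strähl, Ziegel and Dümbgen obtained joint expansions, with explicit bias, for local estimators of a multivariate density or log-density, its gradient and its Hessian matrix. We give a short proof of these results. The central case is local log-likelihood estimation with a kernel of possibly unbounded support. The population version of this estimator extends smoothly through bandwidth zero, and its Taylor coefficients can be read off, one after another, as orthogonal projections of polynomials. This requires no truncation of integrals, no expansion of Jacobians and no calculations with kernel moments.

## 1 Introduction

Let $X_1,\dots,X_n$ be an independent sample from a density $f$ on $\mathbb R^d$, and put $\ell=\log f$. Strähl, Ziegel and Dümbgen (2018), henceforth SZD, study local estimators of $(f,Df,D^2f)$ and $(\ell,D\ell,D^2\ell)$. Their main result splits the estimation error into an explicit bias and an average of independent terms. It covers three methods.

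Local moment matching (M) goes back to Müller and Yan (2001). We treat it as a weighted orthogonal projection onto polynomials, a view taken for density estimation by Dassanayake, Volobouev and Trindade (2015) and by Bertin, Klutchnikoff and Ouimet (2023). Kernel density estimation (K) is classical; see Wand and Jones (1995).

Local log-likelihood estimation (L) is due to Loader (1996) and Hjort and Jones (1996), and it is the difficult case. Loader's asymptotic results concern compactly supported kernels. For later work see Park, Kim and Jones (2002), Hall and Tao (2002), and the finite-sample bounds of Dovgal (2016). SZD allow kernels with unbounded support together with densities that have zeros. They write the estimator as the inverse of a moment map and apply the delta method, and we keep this idea. To find the bias, they cut the integrals at radius $h^{-1/6}$, where $h$ is the bandwidth, and estimate the tails. They then expand the Jacobian of the moment map in $h$, invert it by a Neumann series, and simplify the result with an explicit inverse of a moment operator.

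We replace this whole bias calculation. After rescaling, the population fit is a $C^4$ function of the location and of a real bandwidth, including the value zero. So only its derivatives at zero are needed. They are found by differentiating the likelihood equation under the integral sign. Thus $\log f$ is expanded for one value of the integration variable at a time, and no uniform control of that expansion is required. Comparing powers of $h$ is itself an old device: Hjort and Jones (1996, Section 4.1) posit an expansion and solve coupled equations in the kernel moments. Here the inverse function theorem supplies the expansion, and the equations are triangular.

Section 2 defines the estimators and Section 3 states the results, noting a few slips in the printed statements of SZD. The proofs are in Appendix A, with the main argument in Section A.3. The arguments for (K), for asymptotic normality and for the passage from $f$ to $\ell$ are the standard ones and are included for completeness. No result of SZD is used.

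## 2 The Estimators

### 2.1 Preliminaries

We write $C_b^r$ for the class of $C^r$ functions on $\mathbb R^d$ whose partial derivatives of order $r$ are bounded. Throughout, $f\in C_b^4$. Since $f$ is integrable, $f$ and its lower order derivatives are then bounded as well; see Lemma A.1. Given a point $x$ and a bandwidth $h>0$, let $Z_i=(X_i-x)/h$.

**The kernel function.** The kernel $K\ge0$ is bounded, has finite moments of all orders, and satisfies:

- (K0) $\int K=1$.
- (K1) $K$ is invariant under sign changes and permutations of the coordinates.
- (K2) $\int K(z)zz^\top dz=I_d$.

**Projection onto quadratic polynomials.** Let $\mathbb H$ be the space of polynomials of degree at most two. We identify $z\mapsto c+\mathbf b^\top z+\frac12z^\top Az$, where $A$ is symmetric, with the triple $(c,\mathbf b,A)$. Put
$$\langle u,v\rangle=\int K(z)u(z)v(z)\,dz .$$
This is an inner product on polynomials, because a nonzero polynomial vanishes only on a null set.

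If $\int K(z)|g(z)|(1+\|z\|^2)\,dz<\infty$, let $\Pi g\in\mathbb H$ be defined by $\langle\Pi g,u\rangle=\langle g,u\rangle$ for all $u\in\mathbb H$. Then $\Pi$ is the identity on $\mathbb H$. Likewise, define $\kappa_z\in\mathbb H$ by $\langle\kappa_z,u\rangle=u(z)$ for all $u\in\mathbb H$.

The moment operator $Jq=\int K(z)(1,z,zz^\top)q(z)\,dz$ is invertible on $\mathbb H$, since $Jq=0$ means $q\perp\mathbb H$. In terms of $J$, the two definitions read
$$\kappa_z=J^{-1}(1,z,zz^\top),\qquad \Pi g=\int K(z)\,\kappa_z\,g(z)\,dz. \tag{1}$$
Even and odd polynomials are orthogonal by (K1). Together with (K2), this gives for polynomials $g$:
$$\Pi g\ \text{ is even if $g$ is even},\qquad \Pi g=\Bigl(0,\int K(z)g(z)z\,dz,\,0\Bigr)\ \text{ if $g$ is odd}. \tag{2}$$

### 2.2 Local Moment Matching

The estimator (M) of $(f(x),hDf(x),h^2D^2f(x))$ is obtained by applying $J^{-1}$ to the local sample moments $(nh^d)^{-1}\sum_iK(Z_i)(1,Z_i,Z_iZ_i^\top)$. It equals
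$$\hat m=\frac1{nh^d}\sum_{i=1}^nK(Z_i)\,\kappa_{Z_i}.$$
We denote the components of $\kappa_z$ by $\bigl(p_0(z),(p_j(z))_j,(p_{jk}(z))_{j,k}\bigr)$.

**A refinement.** The refined estimator replaces $p_j$ by the unique polynomial $p_j^*$ of degree at most three such that
$$\langle p_j^*,u\rangle=\partial_ju(0)\quad\text{for all polynomials $u$ of degree at most three}. \tag{3}$$
Explicit formulae for these polynomials are not needed for the expansions. Section A.5 checks that they agree with those of SZD.

### 2.3 Kernel Density Estimation

The estimator (K) consists of $\hat f(x)=(nh^d)^{-1}\sum_iK(Z_i)$ and its derivatives:
$$\bigl(\hat f(x),hD\hat f(x),h^2D^2\hat f(x)\bigr)=\frac1{nh^d}\sum_{i=1}^n(K,-DK,D^2K)(Z_i).$$

### 2.4 Local Log-Likelihood Estimation

The estimator (L) of $(\ell(x),hD\ell(x),h^2D^2\ell(x))$ is the minimizer $\hat q$ over $q\in\mathbb H$ of
$$S(q)=\int Ke^q-\frac1{nh^d}\sum_{i=1}^nK(Z_i)q(Z_i)=\int Ke^q-\langle\hat m,q\rangle\ \in(-\infty,\infty].$$

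## 3 Asymptotic Properties

Limits are taken as
$$x\to x_o\ \text{ with }\ f(x_o)>0,\qquad h\to0,\qquad nh^d\to\infty .$$
For $g=f$ or $g=\ell$, let
$$g_k(z)=\frac1{k!}\,\frac{d^k}{dt^k}\Big|_{t=0}g(x+tz),\qquad 0\le k\le4 .$$
This is a homogeneous polynomial of degree $k$ whose coefficients are continuous in $x$. The triple to be estimated is $g_0+hg_1+h^2g_2$.

### 3.1 Linear Expansions

For $G:\mathbb R^d\to\mathbb H$ with $\int(\|G\|+\|G\|^2)<\infty$, put
$$Y[G]=\frac1{nh^d}\sum_{i=1}^n\bigl(G(Z_i)-\mathbb E\,G(Z_i)\bigr).$$
Since $Z_i$ has density $h^df(x+hz)$,
$$\mathbb E\|Y[G]\|^2\le(nh^d)^{-1}\|f\|_\infty\int\|G\|^2. \tag{4}$$
An estimator has a *linear expansion* if it equals
$$g_0+hg_1+h^2g_2+\mathcal B_h(x)+Y[G]+o_p\bigl((nh^d)^{-1/2}\bigr) \tag{LE}$$
with a deterministic bias of the form
$$\mathcal B_h(x)=\Bigl(h^{\gamma_0}(\beta_0+o(1)),\ h^{\gamma_1}(\beta_1+o(1)),\ h^4(\beta_2+o(1))\Bigr).$$
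Here $\gamma_0\in\{2,3,4\}$, $\gamma_1\in\{3,4\}$, and the triple $(\beta_0,\beta_1,\beta_2)\in\mathbb H$ depends on $x_o$.

**Asymptotic normality.** For every linear functional $\lambda$ on $\mathbb H$,
$$(nh^d)^{1/2}\lambda(Y[G])\ \to_d\ \mathcal N\Bigl(0,\ f(x_o)\int\lambda(G(z))^2dz\Bigr). \tag{5}$$

**From densities to log-densities.** The map
$$\Lambda(c,\mathbf b,A)=\bigl(\log c,\ \mathbf b/c,\ A/c-\mathbf b\mathbf b^\top/c^2\bigr),\qquad c>0,$$
sends $(f,hDf,h^2D^2f)$ to $(\ell,hD\ell,h^2D^2\ell)$.

**Theorem 3.1 (Passage to the log-density).** *If an estimator satisfies (LE) for $g=f$, then its image under $\Lambda$ satisfies (LE) for $g=\ell$. The new ingredients are $G'=G/f$, $\gamma_0'=\gamma_0$, $\gamma_1'=\min\{\gamma_1,\gamma_0+1\}$ and*
$$\begin{aligned}
f\beta_0'&=\beta_0,\\
f\beta_1'&=1\{\gamma_1=\gamma_1'\}\,\beta_1-1\{\gamma_0+1=\gamma_1'\}\,\beta_0D\ell,\\
f\beta_2'&=\beta_2-1\{\gamma_0=2\}\,\beta_0(D^2\ell-D\ell\,D\ell^\top)-1\{\gamma_1=3\}\,(\beta_1D\ell^\top+D\ell\,\beta_1^\top),
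\end{aligned}$$
*where $f$, $D\ell$ and $D^2\ell$ are evaluated at $x_o$.*

**Remark.** The statement in SZD has a superfluous factor $f(x_o)^{-1}$ in the second term of $\beta_1'$. Their proof gives the formula above.

### 3.2 Local Moment Matching

**Theorem 3.2 (Expansion of (M)).** *The estimator $\hat m$ satisfies (LE) with $G(z)=K(z)\kappa_z$ and*
$$\mathcal B_h(x)=h^3\,\Pi f_3+h^4\,\Pi f_4+o(h^4).$$
*Thus $\gamma_0=4$, $\gamma_1=3$ and, with $f_3,f_4$ taken at $x_o$,*
$$\beta_0=\langle p_0,f_4\rangle,\qquad\beta_1=\int K(z)f_3(z)z\,dz,\qquad\beta_2=\bigl(\langle p_{jk},f_4\rangle\bigr)_{j,k}.$$
*For the refined estimator, $p_j^*$ replaces $p_j$ in $G$, and the term $h^3\Pi f_3$ is absent. Then $\gamma_1=4$ and $\beta_1=0$.*

The last assertion does not require $K$ to be spherically symmetric.

### 3.3 Kernel Density Estimation

**Theorem 3.3 (Expansion of (K)).** *Let $K\in C_b^2$ with $DK$ and $D^2K$ integrable. Then (K) satisfies (LE) with $G=(K,-DK,D^2K)$, $\gamma_0=2$, $\gamma_1=3$ and*
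$$(\beta_0,\beta_1,\beta_2)=\tfrac12\bigl(\triangle f,\ D\triangle f,\ D^2\triangle f\bigr)(x_o),$$
*where $\triangle$ is the Laplace operator.*

**Remark.** SZD omit the sign in front of $DK$. They do not list integrability of $D^2K$ as a hypothesis, but they use it, and it is necessary because (LE) requires $G$ to be integrable.

### 3.4 Local Log-Likelihood Estimation

As in SZD, we assume here:

- (K3) $\int K(z)\exp(2\varepsilon\|z\|^2)\,dz<\infty$ for some $\varepsilon>0$.

**Theorem 3.4 (Expansion of (L)).** *With probability tending to one, $S$ has a unique minimizer $\hat q$ on $\mathbb H$. It satisfies (LE) for $g=\ell$ with*
$$G(z)=f(x_o)^{-1}K(z)\,J^{-1}(1,z,zz^\top)$$
*and*
$$\mathcal B_h(x)=h^3\,\Pi\ell_3+h^4\,\Pi\bigl(\ell_4+\ell_1(\ell_3-\Pi\ell_3)\bigr)+o(h^4). \tag{6}$$
*In coordinates,*
$$\begin{aligned}\mathcal B_h(x)={}&J^{-1}(h^4b,\ h^3\mathbf b,\ h^4B)-h^4\bigl(0,\ 0,\ \mathbf b\,D\ell(x_o)^\top+D\ell(x_o)\mathbf b^\top\bigr)\\&+\bigl(o(h^4),o(h^3),o(h^4)\bigr),\end{aligned} \tag{7}$$
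*where, with all $\ell_k$ taken at $x_o$,*
$$b=\int K\,(\ell_4+\ell_1\ell_3)\,dz,\qquad\mathbf b=\int K\,\ell_3\,z\,dz,\qquad B=\int K\,(\ell_4+\ell_1\ell_3)\,zz^\top dz .$$

**Remark.** The summand $\ell_1\ell_3$ in $b$ is missing from the statement in SZD but present in their proof. Since $J^{-1}$ is injective, it cannot be dropped in general.

**The Gaussian kernel.** For $d=1$ and the standard Gaussian kernel, $\Pi z^3=3z$ and $\Pi z^4=6z^2-3$. Formula (6) becomes
$$\mathcal B_h(x)=\Bigl(-\tfrac18h^4(\ell''''+4\ell'\ell'''),\ \ \tfrac12h^3\ell''',\ \ h^4(\tfrac12\ell''''+\ell'\ell''')\Bigr)+o(h^4).$$

### 3.5 Conclusions

Put $\gamma_2=4$. By (LE) and (4), the error in the derivative of order $j$ is $O_p\bigl(h^{-j}(h^{\gamma_j}+(nh^d)^{-1/2})\bigr)$. For $h\asymp n^{-1/(d+2\gamma_j)}$ this is $O_p(n^{-\rho})$, with the following exponents $\rho$.

| Method | Value | Gradient | Hessian |
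|---|---|---|---|
| (K) | $2/(d+4)$ | $2/(d+6)$ | $2/(d+8)$ |
| (M), (L) | $4/(d+8)$ | $2/(d+6)$ | $2/(d+8)$ |
| refined (M) | $4/(d+8)$ | $3/(d+8)$ | $2/(d+8)$ |

By Theorem 3.1, the rates for (K) and both versions of (M) hold for $\ell$ as well as for $f$. This recovers the comparison made by SZD, in which refined moment matching comes out best.

## A Appendix: Proofs and Auxiliary Results

We use Taylor's formula and the delta method in the following forms. If $u$ is $C^r$ near $(x_o,0)\in\mathbb R^d\times\mathbb R$, then continuity of $\partial_t^ru$ gives
$$u(x,h)=\sum_{k=0}^r\frac{h^k}{k!}\,\partial_t^ku(x,0)+o(h^r)\qquad\text{as }(x,h)\to(x_o,0). \tag{8}$$
If $\Psi$ is $C^1$ near $v_o\in\mathbb H$, $v\to v_o$ and $Y=O_p((nh^d)^{-1/2})$, then with probability tending to one,
$$\Psi(v+Y)-\Psi(v)=\int_0^1D\Psi(v+sY)\,Y\,ds=D\Psi(v_o)Y+o_p\bigl((nh^d)^{-1/2}\bigr). \tag{9}$$

### A.1 Local Moment Matching

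**Proof of Theorem 3.2.** The function $G(z)=K(z)\kappa_z$ is $K$ times a polynomial in $z$, so it is integrable and square integrable. For all real $t$ define
$$m(x,t)=\Pi f(x+t\,\cdot)=\int K(z)\kappa_z\,f(x+tz)\,dz .$$
Then
$$\hat m=m(x,h)+Y[K\kappa]. \tag{10}$$
The derivatives of $f$ up to order four are bounded, so we may differentiate under the integral. Hence $m$ is $C^4$ on $\mathbb R^d\times\mathbb R$, and $\partial_t^km(x,0)/k!=\Pi f_k$. For $k\le2$ this equals $f_k$. Now (8) gives the bias, and (1) and (2) give its components.

For the refined estimator only the middle component changes. By (3), $p_j^*$ is orthogonal to its own even part, so it is odd. Thus $\langle p_j^*,f_4\rangle=0$, and (8) and (3) yield
$$\langle p_j^*,f(x+h\,\cdot)\rangle=\sum_{k=0}^4h^k\langle p_j^*,f_k\rangle+o(h^4)=h\,\partial_jf(x)+o(h^4).\qquad\square$$

### A.2 Kernel Density Estimation

**Proof of Theorem 3.3.** By Lemma A.1 the integrable function $G$ is bounded. So it is square integrable, and we may differentiate $\mathbb E\hat f(x)=\int K(z)f(x+hz)\,dz$ twice under both the expectation and the integral. For $|\alpha|\le2$, formula (8) with $r=2$ and (K0–2) give
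$$\mathbb E\,\partial^\alpha\hat f(x)=\int K(z)\,\partial^\alpha f(x+hz)\,dz=\partial^\alpha f(x)+\tfrac12h^2\triangle\partial^\alpha f(x)+o(h^2).\qquad\square$$

### A.3 Local Log-Likelihood Estimation

**Proof of Theorem 3.4.** Real numbers are regarded as constant polynomials.

**Step 1: $\hat q$ is a smooth function of $\hat m$.** All $q$ in a small open ball $U\subset\mathbb H$ around $\ell(x_o)$ satisfy
$$e^{q(z)}\le Ce^{\varepsilon\|z\|^2}\qquad\text{for all }z, \tag{11}$$
with a common constant $C$. By (K3), the product of this bound with $K$ and any polynomial is integrable. Hence $\Phi(q)=\Pi e^q$ is $C^\infty$ on $U$, with $D\Phi(q)u=\Pi(ue^q)$. In particular,
$$\Phi(\ell(x_o))=f(x_o),\qquad D\Phi(\ell(x_o))=f(x_o)\,\mathrm{id}.$$
By the inverse function theorem, $\Phi$ has a $C^\infty$ local inverse $\Psi:V\to U$ on an open neighborhood $V$ of $f(x_o)$, and $D\Psi(f(x_o))=f(x_o)^{-1}\mathrm{id}$.

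Since $m(x,h)\to m(x_o,0)=f(x_o)$, it follows from (10) and (4) that $\hat m\in V$ with probability tending to one. On this event, $\hat q=\Psi(\hat m)$ satisfies $\langle\hat m,u\rangle=\int Ke^{\hat q}u$ for all $u\in\mathbb H$. Therefore
$$S(\hat q+u)-S(\hat q)=\int Ke^{\hat q}\,(e^u-1-u)>0\qquad\text{for }u\in\mathbb H\setminus\{0\},$$
and $\hat q$ is the unique minimizer of $S$. Put $q(x,t)=\Psi(m(x,t))$. By (10) and (9),
$$\hat q=q(x,h)+f(x_o)^{-1}Y[K\kappa]+o_p\bigl((nh^d)^{-1/2}\bigr),$$
which gives the asserted stochastic term.

**Step 2: the bias.** As a composition of $\Psi$ and $m$, the function $q(x,t)$ is $C^4$ near $(x_o,0)$. By (8),
$$q(x,h)=\sum_{k=0}^4h^kq_k+o(h^4),\qquad q_k=\frac{\partial_t^kq(x,0)}{k!}\in\mathbb H .$$
It remains to identify the $q_k$ for each fixed $x$ near $x_o$. First, $q_0=\Psi(f(x))=\ell(x)$. Next, consider the residual
$$r_t(z)=f(x+tz)-\exp\bigl(q(x,t)(z)\bigr).$$
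For small $|t|$ we have $\Pi r_t=m(x,t)-\Phi(q(x,t))=0$. By (11), the $t$-derivatives of $r_t(z)$ up to order four are bounded, for small $|t|$, by a constant times $(1+\|z\|)^8e^{\varepsilon\|z\|^2}$. Differentiating under the integral in (1), we see that *$\Pi$ annihilates the Taylor coefficients of $r_t$ at $t=0$ up to order four.*

These coefficients can be computed for each $z$ separately. For fixed $z$ and small $|t|$ we have $f(x+tz)>0$. So, with $\delta_k=\ell_k-q_k$,
$$r_t(z)=f(x+tz)\Bigl[1-\exp\Bigl(-\sum_{k=1}^4t^k\delta_k(z)\Bigr)\Bigr]+o(t^4).$$
If $\delta_j=0$ for all $1\le j<k$, the coefficient of $t^k$ is $f(x)\delta_k$. Then $\Pi\delta_k=0$, that is, $q_k=\Pi\ell_k$. As $\ell_1,\ell_2\in\mathbb H$, this gives in turn
$$q_1=\ell_1,\qquad q_2=\ell_2,\qquad q_3=\Pi\ell_3 .$$
Now $\delta_1=\delta_2=0$ and $f(x+tz)=f(x)(1+t\ell_1(z)+o(t))$, so the coefficient of $t^4$ is $f(x)(\delta_4+\ell_1\delta_3)$. Hence
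$$q_4=\Pi(\ell_4+\ell_1\delta_3),$$
and (6) is proved.

**Step 3: coordinates.** By (2), the $h^3$-term of (6) has only a middle component, and the $h^4$-term has none. Replacing $x$ by $x_o$ in the $\ell_k$ therefore costs $(o(h^4),o(h^3),o(h^4))$. At $x_o$, (1) and (2) give
$$\Pi\ell_3=J^{-1}(0,\mathbf b,0)=(0,\mathbf b,0),\qquad\Pi(\ell_4+\ell_1\ell_3)=J^{-1}(b,0,B).$$
Finally, $\ell_1\Pi\ell_3$ is the quadratic form $(D\ell(x_o)^\top z)(\mathbf b^\top z)$. It is fixed by $\Pi$ and has Hessian matrix $\mathbf b\,D\ell(x_o)^\top+D\ell(x_o)\mathbf b^\top$. This gives (7). $\square$

### A.4 Linear Expansions

**Proof of (5).** Let $\psi=\lambda\circ G$ and $\xi=(nh^d)^{-1/2}\psi(Z_1)$. Then $n(\mathbb E\xi)^2=O(h^d)$, and by dominated convergence,
$$n\,\mathbb E\xi^2=\int\psi(z)^2f(x+hz)\,dz\to f(x_o)\int\psi^2 .$$
For any $\tau>0$ we eventually have $|\mathbb E\xi|\le\tau$, and then
$$n\,\mathbb E\bigl[(\xi-\mathbb E\xi)^2\,1\{|\xi-\mathbb E\xi|>2\tau\}\bigr]\le4\|f\|_\infty\int\psi^2\,1\{\psi^2>\tau^2nh^d\}\to0 .$$
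Lindeberg's central limit theorem applies. $\square$

**Proof of Theorem 3.1.** Since $D\Lambda(f(x_o),0,0)=f(x_o)^{-1}\mathrm{id}$, formula (9) with $v=f_0+hf_1+h^2f_2+\mathcal B_h(x)$ gives the stochastic term.

Write $\mathcal B_h(x)=(e_0,he_1,h^2e_2)$, so that $e=(e_0,e_1,e_2)=O(h^2)$. The map $\Lambda$ commutes with $(c,\mathbf b,A)\mapsto(c,h\mathbf b,h^2A)$. Hence the new bias is $(e_0',he_1',h^2e_2')$, where $e'=\Lambda(w+e)-\Lambda(w)$ and $w=(f,Df,D^2f)(x)$. The component $e_j'$ involves only $e_0,\dots,e_j$. Differentiating $\Lambda$ componentwise gives, with all functions evaluated at $x_o$,
$$\begin{aligned}
fe_0'&=e_0+o(|e_0|),\\
fe_1'&=e_1-e_0D\ell+o(|e_0|+\|e_1\|),\\
fe_2'&=e_2-e_0(D^2\ell-D\ell\,D\ell^\top)-e_1D\ell^\top-D\ell\,e_1^\top+o(h^2).
\end{aligned}$$
Now insert $e_j=h^{\gamma_j-j}(\beta_j+o(1))$, with $\gamma_2=4$. $\square$

### A.5 Auxiliary Results

**Lemma A.1.** *If $g\in C_b^r$ is integrable, then $g$ and all its partial derivatives of order less than $r$ are bounded.*

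**Proof.** On the unit ball, $g(x+\cdot)$ differs from its Taylor polynomial of degree $r-1$ by at most a constant independent of $x$. So the $L^1$ norm of this polynomial on the ball is bounded uniformly in $x$. All norms on a finite-dimensional space are equivalent, so its coefficients are uniformly bounded too. $\square$

**The explicit polynomials.** Let $\mu_4=\int Kz_1^4$ and $\mu_{22}=\int Kz_1^2z_2^2$, with $\mu_{22}=1$ if $d=1$. Put $\eta=\mu_4+(d-1)\mu_{22}-d$. The polynomials $1$, $y_j$ and $y_jy_k$ ($j<k$) have squared norms $1$, $1$ and $\mu_{22}$. They are orthogonal to each other and to all $w_j(y)=y_j^2-1$. The Gram matrix of the $w_j$ and its inverse are
$$\Gamma=(\mu_4-\mu_{22})I_d+(\mu_{22}-1)\mathbf 1\mathbf 1^\top,\qquad\Gamma^{-1}=\frac{I_d-(\mu_{22}-1)\eta^{-1}\mathbf 1\mathbf 1^\top}{\mu_4-\mu_{22}} .$$
Hence $\kappa_z(y)=1+z^\top y+\mu_{22}^{-1}\sum_{j<k}z_jz_ky_jy_k+w(y)^\top\Gamma^{-1}w(z)$. Its components are
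$$p_0(z)=1-\frac{\|z\|^2-d}{\eta},\qquad p_j(z)=z_j,\qquad p_{jk}(z)=\frac{z_jz_k}{\mu_{22}}\quad(j\ne k),$$
$$p_{jj}(z)=\frac{2}{\mu_4-\mu_{22}}\Bigl(z_j^2-1-\frac{\mu_{22}-1}{\eta}(\|z\|^2-d)\Bigr).$$

If $K$ is spherically symmetric and $\nu_r=\int K(z)\|z\|^rdz$, then
$$p_j^*(z)=(a-a'\|z\|^2)z_j,\qquad a'=\frac{\nu_4}{\nu_6-\nu_4^2/d},\qquad a=1+\frac{a'\nu_4}{d}.$$
The denominator of $a'$ is positive by the Cauchy–Schwarz inequality, as $\nu_2=d$. To check (3), let $u$ be homogeneous of degree $r$ and let $W$ be uniform on the unit sphere. The inner product of the displayed polynomial with $u$ is
$$(a\nu_{r+1}-a'\nu_{r+3})\;\mathbb E[W_j\,u(W)].$$
The second factor vanishes for $r=0,2$, and the first vanishes for $r=3$. For $r=1$ the two factors are $d$ and $\partial_ju(0)/d$. So (3) holds, and all these polynomials are the ones used by SZD.
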